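\documentclass[10pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{Def}{Definition}
\newtheorem{rmk}{Remark}
\newtheorem*{hypH}{Hypotheses (H)}
\newtheorem*{hypoc}{Hypotheses (H$_{\mathrm{oc}}$)}

\title{The Cost of Lipschitz Regularity in Mean-Field Optimal Control\\ with Singular Initial Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

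\begin{document}

\maketitle

\begin{abstract}
In this article, we estimate the loss caused by restricting a deterministic mean-field optimal control problem in $\R^d$ to controls which are $\Lambda$-Lipschitz in space. The drift and the state costs have $C^{1,1}$ regularity. The control acts additively, takes values in a convex compact set with non-empty interior, and has a convex Lipschitz cost. We assume no coercivity, strict convexity or short time horizon. Our estimate holds for every compactly supported initial measure, and depends on its concentration at two scales. If balls of radius $r$ have mass $O(r^s)$ with $s \in (0,d]$, the loss is $O((\log \Lambda/\Lambda)^{\max\{1,s+2-d\}})$, and this exponent is optimal in that class. The loss decays algebraically for all such problems if and only if balls have mass $O(|\log r|^{-a})$ for some $a>0$. For $N$ agents satisfying a non-concentration condition, we obtain almost optimal feedbacks whose Lipschitz constants are independent of $N$.
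\end{abstract}

{\small \textbf{MSC2020 Subject Classification.} 49J20, 49N35, 49N80, 49Q22, 93A16}

\section{Introduction}

A large population of interacting agents steered by a central planner is commonly described by its distribution $\mu(t)$, which evolves according to the controlled non-local continuity equation
\begin{equation}
\label{eq:CE}
\partial_t \mu(t) + \nabla \cdot \big( (v(t,\mu(t),\cdot) + u(t,\cdot)) \mu(t) \big) = 0, \qquad \mu(0) = \mu^0 .
\end{equation}
The planner chooses a vector field $u$ with values in a convex compact set $U \subset \R^d$, and aims at solving
\begin{equation*}
(\mathrm{P}) \qquad \inf_{(\mu,u)} J(\mu,u), \qquad J(\mu,u) := \int_0^T \Big( L(t,\mu(t)) + \int_{\R^d} \psi(u(t,x)) \dd\mu(t)(x) \Big) \dd t + \varphi(\mu(T)).
\end{equation*}
Two classes of controls are used in the literature. Borel controls give the correct limit of the $N$-agent problems \cite{CLOS,FLOS}, but \eqref{eq:CE} is then ill-posed in general. Controls obeying a Lipschitz bound in space, as in \cite{FS}, make \eqref{eq:CE} well-posed and can be applied directly to finitely many agents. However, this bound is an additional constraint. We denote by $\V(\mu^0)$ the value of $(\mathrm{P})$ over Borel controls, and by $\V_\Lambda(\mu^0)$ its value over controls such that $\Lip(u(t,\cdot)) \leq \Lambda$ for all $t$.

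Bonnet and Rossi \cite{BR} asked whether Lipschitz regularity holds intrinsically, in which case the constraint costs nothing. They gave a positive answer when the modulus of strong convexity of $\psi$ exceeds a threshold depending on $T$ and on the other data. They also showed on an example that optimal controls may be discontinuous below that threshold. Outside this perturbative regime, the question is how large $\V_\Lambda - \V$ can be.

The answer has to depend on $\mu^0$, since a Lipschitz flow cannot split an atom. Singular initial data are also natural in this subject. The setting of \cite{BR} allows every compactly supported measure, such as an empirical measure, a formation along a curve, or a monokinetic distribution in phase space.

\medskip

In this article, we bound $\V_\Lambda - \V$ for all these initial data. The bound involves two moduli of concentration, defined for $r>0$ and $\varepsilon \in (0,1]$ by
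\begin{equation*}
\kappa_\mu(r) := \sup_{x \in \R^d} \mu(B(x,r)), \qquad S_\mu(\varepsilon) := \sup \big\{ \mu(E) \text{ s.t. $E$ is a union of at most $\varepsilon^{1-d}$ balls of radius $\varepsilon$} \big\}.
\end{equation*}
The second one controls the mass of the $\varepsilon$-neighbourhood of a hypersurface. Hypotheses (H), stated in Section \ref{sec:MF}, ask that $\psi$ be convex and Lipschitz, and that the drift and the first variations of $v,L,\varphi$ be of class $C^{1,1}$ in space. They allow any time horizon, non-convex state costs, and control costs such as $\psi(u) = |u|$ or $\psi = 0$.

\begin{thm}[Cost of the Lipschitz constraint]
\label{thm:Main}
Assume that hypotheses \textnormal{(H)} hold and that $U$ has non-empty interior. For every $R \geq 1$, there exists $C>0$, depending only on $d,T,R,U,\psi$ and on the constant in \textnormal{(H)}, such that
\begin{equation}
\label{eq:Main}
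0 \leq \V_\Lambda(\mu^0) - \V(\mu^0) \leq C \Big( \varepsilon \, S_{\mu^0}(\varepsilon) + \kappa_{\mu^0}\big(e^{-\Lambda \varepsilon}\big)^{1/(d+3)} \Big)
\end{equation}
for every $\mu^0 \in \Pcal(B(0,R))$, every $\Lambda \geq 2$ and every $\varepsilon$ such that $C \log \Lambda / \Lambda \leq \varepsilon \leq 1$.
\end{thm}

The first term accounts for the agents which start near a discontinuity of the optimal control and are delayed. The second accounts for clusters which are too tight to be split within time $\varepsilon$. It is negligible when balls have mass $O(r^s)$ for some $s>0$, and the resulting rate changes behaviour at codimension one.

\begin{thm}[Optimal exponents]
\label{thm:Dim}
Assume that hypotheses \textnormal{(H)} hold and let $\mu^0 \in \Pcal_c(\R^d)$. There exists $C>0$ such that
\begin{equation*}
\V_\Lambda(\mu^0) - \V(\mu^0) \leq C \Big( \frac{\log \Lambda}{\Lambda} \Big)^{\gamma} \qquad \text{for all } \Lambda \geq 2,
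\end{equation*}
in each of the following cases.
\begin{enumerate}
\item[\textnormal{(a)}] The set $U$ has non-empty interior, $\kappa_{\mu^0}(r) = O(r^s)$ for some $s \in (0,d]$, and $\gamma = \max\{1,s+2-d\}$.
\item[\textnormal{(b)}] The measure $\mu^0$ has a density in $L^p$ for some $p \in (1,+\infty]$, and $\gamma = 2 - 1/p$. Here $U$ may have empty interior.
\end{enumerate}
These exponents are optimal. There is a problem satisfying \textnormal{(H)}, with $U = B(0,1)$ and $\psi$ quadratic, for which each of these classes contains a measure such that $\V_\Lambda - \V \geq c \, \Lambda^{-\gamma} (\log \Lambda)^{-2}$ for some $c>0$ and all $\Lambda \geq 2$.
\end{thm}

The second term in \eqref{eq:Main} is also needed, and it determines which initial data admit an algebraic rate.

\begin{thm}[Initial data with an algebraic rate]
\label{thm:Char}
For $\mu^0 \in \Pcal_c(\R^d)$, the following assertions are equivalent.
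\begin{enumerate}
\item[\textnormal{(a)}] There exists $a>0$ such that $\kappa_{\mu^0}(r) = O(|\log r|^{-a})$ as $r \to 0^+$.
\item[\textnormal{(b)}] For every problem satisfying \textnormal{(H)} in which $U$ has non-empty interior, there exists $\beta>0$ such that $\V_\Lambda(\mu^0) - \V(\mu^0) = O(\Lambda^{-\beta})$ as $\Lambda \to +\infty$.
\end{enumerate}
\end{thm}

The constant in Theorem \ref{thm:Main} is uniform in $\mu^0$, so the estimate applies to empirical measures $\mu^0_N = \frac1N \sum_i \delta_{x_i^0}$. Let $V_N$ be the value of the $N$-agent problem, in which each agent has its own control $u_i(t) \in U$ and
\begin{equation*}
\dot x_i(t) = v(t,\mu_N(t),x_i(t)) + u_i(t), \qquad x_i(0) = x_i^0, \qquad \mu_N(t) = \tfrac1N \textstyle\sum_i \delta_{x_i(t)}.
\end{equation*}
Its cost is $\int_0^T \big( L(t,\mu_N(t)) + \frac1N \sum_i \psi(u_i(t)) \big) \dd t + \varphi(\mu_N(T))$. The quantity $\V_\Lambda(\mu^0_N)$ is then the best cost achievable with $u_i(t) = u(t,x_i(t))$ for a common $\Lambda$-Lipschitz feedback $u$.

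\begin{cor}[Lipschitz feedbacks for $N$ agents]
\label{cor:N}
Under the assumptions of Theorem \ref{thm:Main}, suppose that $\mu^0_N \in \Pcal(B(0,R))$ satisfies $\kappa_{\mu^0_N}(r) \leq D(r^s + 1/N)$ for all $r>0$, with $s \in (0,d]$. Then for all $\Lambda \geq 2$,
\begin{equation*}
0 \leq \V_\Lambda(\mu^0_N) - V_N \leq C \Big( \frac{\log \Lambda}{\Lambda} \Big)^{\max\{1,s+2-d\}} + C N^{-1/(d+3)},
\end{equation*}
where $C$ depends on $D,s,R$ and on the data, but not on $N$ or $\Lambda$.
\end{cor}

The proof of Theorem \ref{thm:Main} combines three arguments. The first concerns a single agent. We average finitely many open-loop controls, with weights given by a large negative power $-q$ of a regularised excess cost. The loss of the resulting feedback at a point $x$ is at most a second difference of the value function at $x$, multiplied by the $q$-th root of the Jacobian of the flow. This Jacobian can be very large only on a set of very small volume.

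The second argument transfers this estimate to $(\mathrm{P})$. We write the difference of two mean-field costs exactly as a difference of single-agent costs, and then apply Schauder's theorem. As there is no remainder term, no second-order condition is needed.

The third argument deals with the fact that a singular measure may charge the exceptional set. We displace the agents by a random field at the scale $r = e^{-\Lambda\varepsilon}$. The averaged initial measure has a density, the fluctuations are controlled by $\kappa_{\mu^0}(r)$, and one realisation can be implemented by a deterministic Lipschitz control.

\begin{rmk}[Comparison with related contributions]
Besides \cite{BR}, exact regularity is known under displacement convexity \cite{GM}. Cecchin, Daudin, Jackson and Martini \cite[Corollary 6.9]{CDJM} showed that, without noise, the value over Lipschitz controls can be strictly larger than the unconstrained one. They also estimate $V_N - \V$, with a better power of $N$ but with no Lipschitz bound on the controls. Approximate controllability by Lipschitz fields is studied in \cite{DMR}, and near optimality of Lipschitz policies for controlled diffusions in \cite{PY}. For a single deterministic agent, Kunisch and V\'asquez-Varas \cite{KV} construct smooth feedbacks which are almost optimal in Lebesgue norms with respect to the initial point. We know of no published rate in $\Lambda$ for $(\mathrm{P})$ with singular initial data.

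Several of our tools have precedents. Feedbacks assembled from finitely many almost optimal controls appear in \cite{BP}. Averaging controls with cost-dependent weights is the idea of path integral control \cite{Kappen}, and the computation leading to \eqref{eq:Key} below is akin to that behind Jarzynski's identity \cite{Jarzynski}. Exact formulas for cost increments are used in \cite{SPCP}, and our fixed point is modelled on the existence proof for mean-field games \cite{LL}.
\end{rmk}

\begin{rmk}[Limits of the results]
The exponents of Theorem \ref{thm:Dim} are optimal over each class, and a particular measure may do better. We do not know whether the logarithms in the upper bounds are necessary, and we have not optimised the power $1/(d+3)$. The feedbacks that we construct depend on $\mu^0$.
\end{rmk}

The article is organised as follows. Section \ref{sec:Prelim} fixes the notation and contains an estimate on semiconcave functions. Section \ref{sec:OC} treats the single-agent problem, and Section \ref{sec:MF} transfers the result to $(\mathrm{P})$. In Section \ref{sec:Proof} we prove Theorem \ref{thm:Main} and the other upper bounds. Section \ref{sec:Sharp} gives the two examples which complete the proofs of Theorem \ref{thm:Dim} and Theorem \ref{thm:Char}.

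\section{Preliminaries}
\label{sec:Prelim}

\subsection{Analysis in measure spaces}

We write $B(x,r)$ for closed balls and $|E|$ for the Lebesgue measure of a set. We denote by $\Pcal_c(\R^d)$ the set of compactly supported probability measures, and by $\Pcal(K)$ the subset of those supported in a compact set $K$. The latter is compact for the Wasserstein distance $W_1$. The $C^{1,1}$-norm of a map $f$ on $\R^d$ is $\sup|f| + \Lip(f) + \Lip(\mathrm{D}f)$. A function $w$ is $C_w$-semiconcave if $\frac{C_w}{2}|x|^2 - w(x)$ is convex. The letters $C$ and $c$ denote positive constants which may change from line to line.

\begin{Def}[First variation]
A map $\delta F(\mu)(y)$ is a \textnormal{first variation} of $F : \Pcal_c(\R^d) \to \R^k$ if
\begin{equation*}
F(\mu') - F(\mu) = \int_0^1 \int_{\R^d} \delta F\big((1-s)\mu + s\mu'\big)(y) \dd(\mu'-\mu)(y) \dd s \qquad \text{for all } \mu,\mu' \in \Pcal_c(\R^d).
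\end{equation*}
\end{Def}

If $\delta F(\mu)(\cdot)$ is uniformly Lipschitz, then $F$ is Lipschitz for $W_1$.

We use the following classical facts about a bounded Borel field $F(t,x)$ which is $\Lambda$-Lipschitz in $x$. Its flow $\Phi_t$ and the inverse $\Phi_t^{-1}$ are $e^{\Lambda t}$-Lipschitz, and $\Lip(\Phi_t - \Id) \leq e^{\Lambda t} - 1$. The only solution of the associated continuity equation starting from $\nu$ is $(\Phi_t)_\# \nu$, see \cite[Section 8.1]{AGS}. The map $(t,x) \mapsto (t,\Phi_t(x))$ is bi-Lipschitz. Hence an identity which holds almost everywhere, such as the chain rule for a Lipschitz function, holds at almost every time along almost every trajectory. Finally, Liouville's formula
\begin{equation}
\label{eq:Liouville}
|\Phi_t(E)| = \int_E \exp\Big( \int_0^t (\nabla \cdot F)(s,\Phi_s(x)) \dd s \Big) \dd x
\end{equation}
extends from smooth fields to such fields by mollification.

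\subsection{Second differences of semiconcave functions}

For a Lipschitz function $w : \R^d \to \R$ and $\varepsilon \in (0,1]$, we set
\begin{equation*}
\omega_\varepsilon[w](x) := \varepsilon^2 + \sup_{z \in \R^d} e^{-|z|/\varepsilon} \big( 2w(x) - w(x+z) - w(x-z) \big) \geq \varepsilon^2 .
\end{equation*}

\begin{lem}[Integrated second differences]
\label{lem:Second}
Let $K_0$ be a ball and let $w$ be $C_w$-Lipschitz and $C_w$-semiconcave. There exists $C$, depending only on $d$, $K_0$ and $C_w$, such that
\begin{equation*}
\int \omega_\varepsilon[w] \dd\mu \leq C \varepsilon S_\mu(\varepsilon) \qquad \text{for all } \mu \in \Pcal(K_0) \text{ and } \varepsilon \in (0,1].
\end{equation*}
In particular, $\varepsilon \leq C S_\mu(\varepsilon)$.
\end{lem}

\begin{proof}
Cover $K_0$ by at most $C\varepsilon^{-d}$ disjoint cubes $Q$ of diameter $\varepsilon$ which meet it, and set $\gamma_Q := \varepsilon^{-1} \sup_Q \omega_\varepsilon[w]$. We claim that
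\begin{equation}
\label{eq:Cubes}
\max_Q \gamma_Q \leq C \qquad \text{and} \qquad \sum_Q \gamma_Q \leq C \varepsilon^{1-d}.
\end{equation}
The first bound holds because $w$ is Lipschitz. For the second, consider the convex function $f := \frac{C_w}{2}|\cdot|^2 - w$. Its Laplacian is a non-negative measure, with $\Delta f(B(0,\rho)) \leq C\rho^d$ for $\rho \geq 1$. For fixed $x$, the function
\begin{equation*}
\phi(z) := f(x+z) + f(x-z) - 2f(x) \geq 2w(x) - w(x+z) - w(x-z)
\end{equation*}
is convex, non-negative and vanishes at $0$. So is its mean $\bar\phi(\rho)$ over the sphere of radius $\rho$. When $f$ is smooth, the divergence theorem gives
\begin{equation*}
\bar\phi(\rho) \leq \rho \, \bar\phi'(\rho) = C\rho^{2-d} \Delta f(B(x,\rho)).
\end{equation*}
For $|z| \leq \rho$, the value $\phi(z)$ is at most the mean of $\phi$ over $B(z,\rho)$, which is at most $2^d \bar\phi(2\rho)$. By mollification, we obtain in general that $\phi(z) \leq C\rho^{2-d} \Delta f(B(x,3\rho))$ for $|z| \leq \rho$. Therefore
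\begin{equation*}
\omega_\varepsilon[w](x) \leq \varepsilon^2 + C \sum_{k \geq 1} e^{-k} (k\varepsilon)^{2-d} \Delta f(B(x,3k\varepsilon)).
\end{equation*}
The $3k\varepsilon$-neighbourhoods of the cubes lie in $B(0,Ck)$ and overlap at most $Ck^d$ times. Summing over $Q$ proves \eqref{eq:Cubes}.

Let $n := \lfloor \varepsilon^{1-d} \rfloor \geq \varepsilon^{1-d}/2$. The $n$ heaviest cubes have total mass at most $S_\mu(\varepsilon)$, and each remaining cube has mass at most $S_\mu(\varepsilon)/n$. By \eqref{eq:Cubes}, we get $\sum_Q \gamma_Q \mu(Q) \leq C S_\mu(\varepsilon)$, as required.
\end{proof}

\section{Almost optimal Lipschitz feedbacks in optimal control}
\label{sec:OC}

In this section, we study a family of single-agent problems indexed by a parameter $\theta$.

\begin{hypoc} \hfill
\begin{enumerate}
\item[(i)] The set $U \subset \R^d$ is convex and compact, and $\psi : U \to \R$ is convex and Lipschitz.
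\item[(ii)] The parameter $\theta$ ranges in a compact metric space $\Theta$. The drift $b^\theta(t,x)$ and the costs $\ell^\theta(t,x)$ and $g^\theta(x)$ are continuous in $(\theta,t,x)$, and their $C^{1,1}$-norms in $x$ are at most $C_{\mathrm{oc}}$.
\end{enumerate}
\end{hypoc}

We omit $\theta$ when it is fixed. The constants of this section depend on $d$, $T$, $C_{\mathrm{oc}}$ and on upper bounds for $|u|$ and $|\psi(u)|$ over $U$. They do not depend on $\Theta$.

For a Borel control $\alpha : [0,T] \to U$, let $\Phi^\alpha_{t,s}$ be the flow of $b + \alpha$ from time $t$ to time $s$. We define the cost, the value function and the excess by
\begin{equation*}
c_\alpha(t,x) := \int_t^T \big( \psi(\alpha(s)) + \ell(s,\Phi^\alpha_{t,s}(x)) \big) \dd s + g(\Phi^\alpha_{t,T}(x)), \qquad W := \inf_\alpha c_\alpha, \qquad E_\alpha := c_\alpha - W \geq 0.
\end{equation*}
By Gr\"onwall's lemma, $c_\alpha$ is Lipschitz in $(t,x)$, bounded in $C^{1,1}$ with respect to $x$, and continuous in $(\theta,t,x)$, all uniformly in $\alpha$. Hence $W$ is bounded, Lipschitz in $(t,x)$, semiconcave in $x$ and continuous in $(\theta,t,x)$, and $E_\alpha$ is semiconvex in $x$. By dynamic programming, $t \mapsto E_\alpha(t,\Phi^\alpha_{0,t}(z))$ is non-increasing for every $z$.

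At the points where $W$ is differentiable, set
\begin{equation*}
\Rcal(t,x,u) := \psi(u) + \ell(t,x) + \partial_t W(t,x) + \langle b(t,x) + u , \nabla W(t,x) \rangle .
\end{equation*}
This function is bounded, and convex in $u \in U$. For each $\alpha$, one has almost everywhere
\begin{equation}
\label{eq:Transport}
\big( \partial_t + (b+\alpha) \cdot \nabla \big) E_\alpha = -\Rcal(t,x,\alpha(t)) \leq 0 .
\end{equation}
Consider now a Borel feedback $u : [0,T] \times \R^d \to U$ which is uniformly Lipschitz in $x$. Let $\Phi_t$ be the flow of $b+u$ and put $\alpha^x(t) := u(t,\Phi_t(x))$. The \emph{loss} of $u$ at $x$ is $e_u(x) := E_{\alpha^x}(0,x) \in [0,C]$. Since $W(T,\cdot) = g$, the chain rule gives
\begin{equation}
\label{eq:Loss}
e_u(x) = \int_0^T \Rcal(t,\Phi_t(x),\alpha^x(t)) \dd t \qquad \text{for almost every } x.
\end{equation}

\begin{prop}[Pointwise loss outside an exponentially small set]
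\label{prop:Feedback}
Assume \textnormal{(H$_{\mathrm{oc}}$)}. There exists $C_0 \geq 3$ with the following property. For every ball $K_0$ and every $A \geq 1$, there exists $C$ such that, whenever $\Lambda \geq 2$ and $C_0 \log\Lambda/\Lambda \leq \varepsilon \leq 1$, one can find Borel feedbacks $u^\theta : [0,T] \times \R^d \to U$ satisfying the following.
\begin{enumerate}
\item[\textnormal{(a)}] The map $u^\theta(t,x)$ is $\Lambda$-Lipschitz in $x$, and continuous in $\theta$ for every $(t,x)$.
\item[\textnormal{(b)}] For each $\theta$, there is a Borel set $N^\theta$ with $|N^\theta| \leq e^{-A\Lambda\varepsilon}$ such that $e_{u^\theta} \leq C \, \omega_\varepsilon[W^\theta(0,\cdot)]$ on $K_0 \setminus N^\theta$.
\end{enumerate}
\end{prop}

\begin{proof}
\textbf{Step 1: Regularised excess.} For a control $\alpha$, define
\begin{equation*}
P_\alpha(z) := \varepsilon^2 + \sup_{z' \in \R^d} e^{-|z-z'|/\varepsilon} E_\alpha(0,z'), \qquad G_\alpha(t,x) := E_\alpha(t,x) + P_\alpha(\Phi^\alpha_{t,0}(x)).
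\end{equation*}
The function $G_\alpha$ is bounded, Lipschitz and at least $\varepsilon^2$. Its second term is constant along the trajectories of $b+\alpha$, so $G_\alpha$ also satisfies \eqref{eq:Transport}. We claim that
\begin{equation}
\label{eq:LogLip}
\Lip(\log G_\alpha(t,\cdot)) \leq C/\varepsilon .
\end{equation}
Indeed, $\log P_\alpha$ is $1/\varepsilon$-Lipschitz and $\Phi^\alpha_{t,0}$ is $C$-Lipschitz. If $|x'-x| \leq \varepsilon$, the monotonicity of the excess gives
\begin{equation*}
E_\alpha(t,x') \leq E_\alpha(0,\Phi^\alpha_{t,0}(x')) \leq C P_\alpha(\Phi^\alpha_{t,0}(x)).
\end{equation*}
As $E_\alpha(t,\cdot)$ is non-negative and semiconvex, at its points of differentiability one has
\begin{equation*}
\varepsilon |\nabla E_\alpha(t,x)| \leq \sup_{B(x,\varepsilon)} E_\alpha(t,\cdot) + C\varepsilon^2 \leq C P_\alpha(\Phi^\alpha_{t,0}(x)).
\end{equation*}
This proves \eqref{eq:LogLip}.

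\medskip

\noindent\textbf{Step 2: Definition of the feedback.} As $\alpha$ varies, the open sets $\{(\theta,y) \text{ s.t. } E^\theta_\alpha(0,y) < \varepsilon^2\}$ cover the compact space $\Theta \times K_0$. Choose a finite subcover, given by controls $\alpha_1,\dots,\alpha_n$, and a continuous partition of unity $(\beta_j)$ subordinate to it. The weights
\begin{equation*}
p_j(\theta) := \frac{1}{|K_0|} \int_{K_0} \beta_j(\theta,y) \dd y
\end{equation*}
are continuous and sum to $1$. Writing $G_j := G_{\alpha_j}$, we define for $q>0$
\begin{equation*}
Z := \sum_j p_j G_j^{-q}, \qquad G := Z^{-1/q}, \qquad \pi_j := p_j (G/G_j)^q, \qquad u(t,x) := \sum_j \pi_j(t,x) \alpha_j(t).
\end{equation*}
The $\pi_j$ sum to $1$, so $u$ takes values in $U$. All these quantities are continuous in $\theta$. By \eqref{eq:LogLip} we have $\sum_j |\nabla \pi_j| \leq Cq/\varepsilon$, whence $\Lip(u(t,\cdot)) \leq C_1 q/\varepsilon$ for some $C_1 \geq 1$. We choose
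\begin{equation*}
q := \Lambda\varepsilon/C_1 \qquad \text{and} \qquad C_0 := 3C_1,
\end{equation*}
which gives (a). Then $q \geq 3\log\Lambda \geq 2$ and $\varepsilon \geq 1/\Lambda$, so that
\begin{equation}
\label{eq:q}
2^{-q} \leq \varepsilon^2 \qquad \text{and} \qquad \varepsilon^{-1/q} \leq \Lambda^{1/q} \leq e .
\end{equation}

Next, we bound $G$ at the initial time. Put $w := W(0,\cdot)$ and fix $x \in K_0$. Let $I$ be the set of indices $j$ such that $\beta_j(\theta,\cdot)$ does not vanish identically on $B(x,\varepsilon^2) \cap K_0$. Then $\sum_{j \in I} p_j \geq c\,\varepsilon^{2d}$. For $j \in I$, we have $E_{\alpha_j}(0,x) \leq C\varepsilon^2$ because the excess is Lipschitz. Since $c_{\alpha_j}(0,\cdot)$ is bounded in $C^{1,1}$, it follows that for all $z$,
\begin{equation*}
E_{\alpha_j}(0,x+z) \leq E_{\alpha_j}(0,x+z) + E_{\alpha_j}(0,x-z) \leq C\varepsilon^2 + C|z|^2 + 2w(x) - w(x+z) - w(x-z).
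\end{equation*}
Thus $G_j(0,x) \leq C\omega_\varepsilon[w](x)$ for $j \in I$. Together with \eqref{eq:q}, this yields
\begin{equation}
\label{eq:Initial}
G(0,x) \leq C (c\,\varepsilon^{2d})^{-1/q} \, \omega_\varepsilon[w](x) \leq C \omega_\varepsilon[w](x).
\end{equation}

\medskip

\noindent\textbf{Step 3: The loss is controlled by the Jacobian.} Set $\Rcal_j(t,x) := \Rcal(t,x,\alpha_j(t))$, which is non-negative almost everywhere. We have $(b+u)Z = \sum_j p_j (b+\alpha_j) G_j^{-q}$. Applying \eqref{eq:Transport} to each $G_j$, we obtain
\begin{equation*}
\partial_t Z + \nabla \cdot ((b+u)Z) = Z \, \nabla \cdot b + qZ \sum_j \pi_j \frac{\Rcal_j}{G_j}
\end{equation*}
almost everywhere. Equivalently,
\begin{equation}
\label{eq:Key}
\big( \partial_t + (b+u) \cdot \nabla \big) \log Z + \nabla \cdot u = q \sum_j \pi_j \frac{\Rcal_j}{G_j} .
\end{equation}
Let $\Phi_t$ be the flow of $b+u$, and define for almost every $x$
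\begin{equation*}
D_t(x) := \exp\Big( \int_0^t (\nabla \cdot u)(s,\Phi_s(x)) \dd s \Big), \qquad Y(t) := G(t,\Phi_t(x)) \, D_t(x)^{-1/q}.
\end{equation*}
The function $Y$ is positive and Lipschitz. Evaluating \eqref{eq:Key} along the trajectory gives
\begin{equation*}
- D_t^{1/q} \, \dot Y = \sum_j \pi_j \frac{G}{G_j} \Rcal_j \geq \frac12 \sum_{j \,:\, G_j \leq 2G} \pi_j \Rcal_j \geq 0 .
\end{equation*}
The indices such that $G_j > 2G$ satisfy $\pi_j \leq 2^{-q} p_j$, so their total weight is at most $\varepsilon^2$. By the convexity of $\Rcal$ in the control,
\begin{equation*}
\Rcal(t,\Phi_t(x),\alpha^x(t)) \leq \sum_j \pi_j \Rcal_j \leq -2 D_t^{1/q} \, \dot Y + C\varepsilon^2 .
\end{equation*}
We integrate in time, using \eqref{eq:Loss}, $\dot Y \leq 0$ and $Y(T) > 0$. For almost every $x$, we find
\begin{equation}
\label{eq:Jacobian}
e_u(x) \leq 2 \, G(0,x) \max_{t \in [0,T]} D_t(x)^{1/q} + C\varepsilon^2 .
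\end{equation}

\medskip

\noindent\textbf{Step 4: The exceptional set.} Both $b+u$ and $\nabla \cdot b$ are bounded by $C$. Hence \eqref{eq:Liouville} gives $\int_{K_0} D_t \dd x \leq C|\Phi_t(K_0)| \leq C$ for every $t$. Moreover $|\nabla \cdot u| \leq d\Lambda$, so $D_t$ changes by a factor at most $e^d$ over a time interval of length $1/\Lambda$. Summing over a time grid with that step, we get
\begin{equation*}
\int_{K_0} \max_{t \in [0,T]} D_t(x) \dd x \leq C_2 \Lambda .
\end{equation*}
Let $N^\theta$ consist of the points of $K_0$ where $\max_t D_t > C_2 \Lambda e^{A\Lambda\varepsilon}$, together with a Borel null set outside which \eqref{eq:Jacobian} holds. Markov's inequality gives $|N^\theta| \leq e^{-A\Lambda\varepsilon}$. On $K_0 \setminus N^\theta$, we have $\max_t D_t^{1/q} \leq C e^{AC_1}$ by \eqref{eq:q}. Assertion (b) now follows from \eqref{eq:Initial} and \eqref{eq:Jacobian}.
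\end{proof}

\section{Non-local transport equations and reduction to a single agent}
\label{sec:MF}

We now return to problem $(\mathrm{P})$, under the following assumptions.

\begin{hypH} \hfill
\begin{enumerate}
\item[(i)] The set $U \subset \R^d$ is convex and compact, and $\psi : U \to \R$ is convex and Lipschitz.
\item[(ii)] The maps $v(t,\mu,x)$, $L(t,\mu)$ and $\varphi(\mu)$ have first variations $\delta v(t,\mu,x)(y)$, $\delta L(t,\mu)(y)$ and $\delta\varphi(\mu)(y)$. For every compact set $K$, these six maps are jointly continuous in $t \in [0,T]$, $\mu \in \Pcal(K)$ and $x,y \in K$.
\item[(iii)] The $C^{1,1}$-norms of $v$ in $x$, and of $\delta v,\delta L,\delta\varphi$ in $y$, are bounded by a constant $C_H$ uniformly in the other variables.
\end{enumerate}
\end{hypH}

A pair $(\mu,u)$ is \emph{admissible} if $u : [0,T] \times \R^d \to U$ is Borel, $\mu(\cdot)$ is a continuous curve in $\Pcal(K)$ for some compact set $K$, and \eqref{eq:CE} holds in the sense of distributions.

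\begin{rmk}[Local bounds]
\label{rmk:Local}
It is enough that the bounds in \textnormal{(iii)} hold on compact sets, provided that $|v(t,\mu,x)| \leq C(1 + |x| + \int |y| \dd\mu)$. All admissible curves starting from $\Pcal(B(0,R))$ then stay in a fixed ball. One may multiply $v$ by a cut-off function in $x$, and replace $\mu$ by $\sigma_\# \mu$ in the data, where $\sigma$ is smooth, compactly supported and equal to the identity near that ball.
\end{rmk}

We fix $R \geq 1$ and set
\begin{equation*}
R_1 := C_H + \max_{u \in U} |u|, \qquad K_0 := B(0,R+1), \qquad K := B(0,R+1+TR_1).
\end{equation*}
Let $\M$ be the set of $R_1$-Lipschitz curves $m : [0,T] \to (\Pcal(K),W_1)$. It is convex, and compact for uniform convergence. It contains every admissible curve starting from $\Pcal(K_0)$. For $m \in \M$, we write
\begin{equation*}
\Ccal(m) := \int_0^T L(t,m(t)) \dd t + \varphi(m(T)).
\end{equation*}

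\subsection{Open-loop strategies}

A \emph{strategy} is a pair $(X_0,\alpha)$ defined on some probability space $\Omega$, where $X_0$ is a random point of $K_0$ and $\alpha : [0,T] \times \Omega \to U$ is measurable. By the contraction principle, there is a unique solution of
\begin{equation*}
\dot X_t = v(t,\mu(t),X_t) + \alpha(t), \qquad \mu(t) = \Law(X_t),
\end{equation*}
starting from $X_0$. We set $J(X_0,\alpha) := \E \int_0^T \psi(\alpha(t)) \dd t + \Ccal(\mu)$. For $\nu \in \Pcal(K_0)$, it is known that
\begin{equation}
\label{eq:Strategies}
\V(\nu) = \inf \big\{ J(X_0,\alpha) \text{ s.t. } \Law(X_0) = \nu \big\},
\end{equation}
see \cite{CLOS}. We recall the argument. Given a strategy, the field $u(t,x) := \E[\alpha(t) \,|\, X_t = x]$ makes $(\mu,u)$ admissible, and $J(\mu,u) \leq J(X_0,\alpha)$ by Jensen's inequality. Conversely, the superposition principle \cite[Theorem 8.2.1]{AGS} represents any admissible curve as the law of a random integral curve $X$ of its velocity field. Then $\alpha(t) := u(t,X_t)$ defines a strategy with the same cost.

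\subsection{Exact linearisation and fixed point}

Fix a strategy $(X_0,\alpha)$, with trajectory $X$ and law $\mu(\cdot)$. For $m \in \M$, put $b^m(t,x) := v(t,m(t),x)$, and let $Y^m$ solve
\begin{equation*}
\dot Y^m_t = b^m(t,Y^m_t) + \alpha(t), \qquad Y^m_0 = X_0 .
\end{equation*}

\begin{lem}[Exact linearisation]
\label{lem:Secant}
There exist costs $(\ell^m,g^m)_{m \in \M}$ such that $(b^m,\ell^m,g^m)$ satisfies \textnormal{(H$_{\mathrm{oc}}$)} with $\Theta = \M$ and with $C_{\mathrm{oc}}$ depending only on $d,T,C_H$, and such that for every $m \in \M$,
\begin{equation}
\label{eq:Secant}
\Ccal(m) - \Ccal(\mu) = \int_0^T \Big( \int \ell^m(t,\cdot) \dd m(t) - \E\, \ell^m(t,Y^m_t) \Big) \dd t + \int g^m \dd m(T) - \E\, g^m(Y^m_T).
\end{equation}
\end{lem}

\begin{proof}
We omit the superscript $m$. Let $\ell_0(t,y)$ and $k(t,x,y)$ be the averages of $\delta L(t,\cdot)(y)$ and $\delta v(t,\cdot,x)(y)$ over the segment from $\mu(t)$ to $m(t)$. Let $g(y)$ be the average of $\delta\varphi(\cdot)(y)$ over the segment from $\mu(T)$ to $m(T)$. With $\sigma(t) := m(t) - \mu(t)$, we have
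\begin{equation}
\label{eq:Increment}
\Ccal(m) - \Ccal(\mu) = \int_0^T \int \ell_0(t,\cdot) \dd\sigma(t) \dd t + \int g \dd\sigma(T).
\end{equation}
Set $\Delta_t := Y_t - X_t$. For a map $f$ of class $C^1$, write $[\mathrm{D}f]_t := \int_0^1 \mathrm{D}f(X_t + s\Delta_t) \dd s$, so that $f(Y_t) - f(X_t) = [\mathrm{D}f]_t \Delta_t$. Then
\begin{equation*}
\dot\Delta_t = [\mathrm{D}b(t,\cdot)]_t \, \Delta_t + \int k(t,X_t,y) \dd\sigma(t)(y), \qquad \Delta_0 = 0 .
\end{equation*}
We define a random costate $P$ and the running cost $\ell$ by
\begin{equation*}
-\dot P_t = [\mathrm{D}b(t,\cdot)]_t^\top P_t + [\nabla \ell(t,\cdot)]_t, \qquad P_T = [\nabla g]_T, \qquad \ell(t,y) := \ell_0(t,y) + \E \langle P_t , k(t,X_t,y) \rangle .
\end{equation*}
Once $\ell$ is substituted, this is an affine ordinary differential equation in $L^\infty(\Omega,\R^d)$. Its coefficients are bounded in terms of $C_H$. They are also norm-continuous in $(t,m)$, because a continuous family of maps which is bounded in $C^{1,1}$ has jointly continuous derivatives. Thus $P$ exists, is bounded in terms of $d,T,C_H$, and is continuous in $(t,m)$. This gives (H$_{\mathrm{oc}}$).

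The equations for $\Delta$ and $P$ yield
\begin{equation*}
\frac{\mathrm{d}}{\mathrm{d}t} \E\langle P_t,\Delta_t \rangle = -\E\big[ \ell(t,Y_t) - \ell(t,X_t) \big] + \int (\ell - \ell_0) \dd\sigma(t) = \int \ell \dd m(t) - \E\,\ell(t,Y_t) - \int \ell_0 \dd\sigma(t).
\end{equation*}
Moreover $\Delta_0 = 0$ and $\E\langle P_T,\Delta_T \rangle = \E\, g(Y_T) - \int g \dd\mu(T)$. Integrating over $[0,T]$ and inserting the result in \eqref{eq:Increment} proves \eqref{eq:Secant}.
\end{proof}

\begin{prop}[Estimate in terms of sets of small volume]
\label{prop:AC}
Assume \textnormal{(H)} and let $A \geq 1$. There exist $C_0$ and $C$ such that, for every $\nu \in \Pcal(K_0)$, $\Lambda \geq 2$ and $C_0 \log\Lambda/\Lambda \leq \varepsilon \leq 1$,
\begin{equation*}
\V_\Lambda(\nu) - \V(\nu) \leq C \Big( \varepsilon S_\nu(\varepsilon) + \sup \big\{ \nu(N) \textnormal{ s.t. } |N| \leq e^{-A\Lambda\varepsilon} \big\} \Big).
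\end{equation*}
The same constants work when $U$ is replaced by any of its non-empty convex compact subsets.
\end{prop}

\begin{proof}
Fix a strategy $(X_0,\alpha)$ with $\Law(X_0) = \nu$. Apply Proposition \ref{prop:Feedback} to the family given by Lemma \ref{lem:Secant}. This produces feedbacks $(u^m)_{m \in \M}$, with constants that do not depend on the strategy. Let $\Phi^m_t$ be the flow of $b^m + u^m$. By Proposition \ref{prop:Feedback}(a), Gr\"onwall's lemma and dominated convergence, the map
\begin{equation*}
m \in \M \mapsto \big( (\Phi^m_t)_\# \nu \big)_{t \in [0,T]} \in \M
\end{equation*}
is continuous. By Schauder's theorem, it has a fixed point $m$. The pair $(m,u^m)$ is then admissible and starts from $\nu$.

Put $\alpha^x(t) := u^m(t,\Phi^m_t(x))$. Adding the control costs to \eqref{eq:Secant}, we obtain
\begin{equation*}
J(m,u^m) - J(X_0,\alpha) = \int c^m_{\alpha^x}(0,x) \dd\nu(x) - \E\, c^m_\alpha(0,X_0) \leq \int \big( c^m_{\alpha^x}(0,x) - W^m(0,x) \big) \dd\nu(x) = \int e_{u^m} \dd\nu .
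\end{equation*}
By Proposition \ref{prop:Feedback}(b) and Lemma \ref{lem:Second}, the last integral is at most $C\varepsilon S_\nu(\varepsilon) + C\nu(N^m)$. We conclude by taking the infimum over strategies in \eqref{eq:Strategies}. The constants depend on $U$ only through upper bounds for $|u|$ and $|\psi|$, which gives the last assertion.
\end{proof}

\section{Proof of Theorem \ref{thm:Main} and of the upper bounds}
\label{sec:Proof}

\subsection{Random displacement and proof of Theorem \ref{thm:Main}}

Proposition \ref{prop:AC} gives no decay when the initial measure is singular. In Step 1, we apply it to an average of random perturbations of $\mu^0$. In Step 2, we select a perturbation which behaves like that average. In Step 3, we realise this perturbation by an admissible Lipschitz control. Throughout, we write
\begin{equation*}
\Lambda' := \Lambda/40, \qquad r := e^{-\Lambda\varepsilon}, \qquad \kappa := \kappa_{\mu^0}(r), \qquad \delta := \kappa^{1/(d+3)} + \Lambda r .
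\end{equation*}
If the constant in Theorem \ref{thm:Main} is large enough, the condition $C\log\Lambda/\Lambda \leq \varepsilon \leq 1$ implies
\begin{equation*}
\Lambda' \geq \max\{2,C_H,1/T\}, \qquad \varepsilon \geq C_0 \log\Lambda'/\Lambda', \qquad \Lambda r \leq \Lambda^{-2} \leq \varepsilon^2 .
\end{equation*}
Since $\varepsilon^2 \leq C\varepsilon S_{\mu^0}(\varepsilon)$ by Lemma \ref{lem:Second}, it is enough to prove that
\begin{equation}
\label{eq:Goal}
\V_\Lambda(\mu^0) - \V(\mu^0) \leq C \big( \varepsilon S_{\mu^0}(\varepsilon) + \delta \big).
\end{equation}
Fix a ball $B(u_0,\rho_0) \subset U$. For $\eta \in (0,1]$, the convex compact set $U_\eta := (1-\eta)U + \eta u_0$ satisfies
\begin{equation}
\label{eq:Room}
U_\eta + B(0,\eta\rho_0) \subset U .
\end{equation}
We choose $\eta$ at the end of the proof. None of the constants below depends on it.

\paragraph*{Step 1: A feedback for the averaged initial measure.}
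Let $\chi(x) := \prod_{i=1}^d (1-|x_i|)_+$, whose integer translates form a partition of unity. Take independent random vectors $(\zeta_n)_{n \in \mathbb{Z}^d}$, uniformly distributed in $B(0,1)$, and define
\begin{equation*}
\xi(x) := c_d \, r \sum_{n \in \mathbb{Z}^d} \chi(x/r - n) \, \zeta_n .
\end{equation*}
We fix $c_d \in (0,1]$ small enough that $\Lip(\xi) \leq 1/8$ for every realisation. Clearly $|\xi| \leq r$. The vectors $\xi(x)$ and $\xi(y)$ are independent when $|x-y| \geq 2\sqrt{d}\,r$. For each $x$, one of the coefficients $\chi(x/r-n)$ is at least $2^{-d}$, so the law of $\xi(x)$ has a density bounded by $Cr^{-d}$.

It follows that the measure
\begin{equation*}
\nu := \E\big[ (\Id + \xi)_\# \mu^0 \big] \in \Pcal(K_0)
\end{equation*}
has a density bounded by $Cr^{-d}$. Moreover $S_\nu(\varepsilon) \leq C S_{\mu^0}(\varepsilon)$, because $r \leq \varepsilon$ and a ball of radius $2\varepsilon$ is covered by a bounded number of balls of radius $\varepsilon$.

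Let $(X_0,\alpha)$ be a strategy starting from $\mu^0$, taken independent of $\xi$. Then $(X_0 + \xi(X_0), (1-\eta)\alpha + \eta u_0)$ is a $U_\eta$-valued strategy starting from $\nu$. By Gr\"onwall's lemma, its cost is at most $J(X_0,\alpha) + C(r+\eta)$.

We now apply Proposition \ref{prop:AC} with the measure $\nu$, the control set $U_\eta$, the Lipschitz bound $\Lambda'$ and $A := 40(d+1)$. Sets of volume at most $e^{-A\Lambda'\varepsilon} = r^{d+1}$ have $\nu$-measure at most $Cr$. We thus obtain an admissible pair $(m,u)$ starting from $\nu$, where $u$ is $U_\eta$-valued and $\Lambda'$-Lipschitz, such that
\begin{equation}
\label{eq:Averaged}
J(m,u) \leq \V(\mu^0) + C \big( \varepsilon S_{\mu^0}(\varepsilon) + r + \eta \big).
\end{equation}
The field $F(t,x) := v(t,m(t),x) + u(t,x)$ is deterministic and $2\Lambda'$-Lipschitz in $x$. We denote its flow by $\Phi_t$.

\paragraph*{Step 2: Choice of a realisation.}
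Consider the random objects
\begin{equation*}
\Psi_t := \Phi_t \circ (\Id + \xi), \qquad \mu^\xi(t) := (\Psi_t)_\# \mu^0, \qquad I^\xi := \int \int_0^T \psi\big(u(t,\Psi_t(x))\big) \dd t \dd\mu^0(x).
\end{equation*}
We have $\E\,\mu^\xi(t) = m(t)$, and $\E\, I^\xi$ is the control cost of $(m,u)$. For each $x$, the points $y$ such that $\xi(y)$ is not independent of $\xi(x)$ lie in a ball of $\mu^0$-measure at most $C\kappa$. Writing variances as double integrals of covariances, we deduce that
\begin{equation*}
\mathrm{Var}(I^\xi) \leq C\kappa \qquad \text{and} \qquad \mathrm{Var}\big(\mu^\xi(t)(Q)\big) \leq C\kappa \, m(t)(Q)
\end{equation*}
for every Borel set $Q$. These bounds do not involve the Lipschitz constant of $\Phi_t$.

Put $h := \kappa^{1/(d+3)}$ and partition $K$ into at most $Ch^{-d}$ sets $Q$ of diameter at most $h$. Then
\begin{equation*}
W_1(\mu^\xi(t),m(t)) \leq Ch + C\,\Sigma(t), \qquad \Sigma(t) := \sum_Q \big| \mu^\xi(t)(Q) - m(t)(Q) \big|,
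\end{equation*}
and $\E\,\Sigma(t)^2 \leq Ch^{-d}\kappa$ by the Cauchy--Schwarz inequality. Both curves are $R_1$-Lipschitz in time. Using a time grid $(t_i)$ of step $h$, we get
\begin{equation*}
\E \max_{t \in [0,T]} W_1(\mu^\xi(t),m(t)) \leq Ch + C \Big( \sum_i \E\,\Sigma(t_i)^2 \Big)^{1/2} \leq Ch + C(h^{-d-1}\kappa)^{1/2} \leq Ch .
\end{equation*}
We can therefore fix a realisation of $\xi$ such that
\begin{equation}
\label{eq:Realisation}
\max_{t \in [0,T]} W_1(\mu^\xi(t),m(t)) + |I^\xi - \E\, I^\xi| \leq C\delta .
\end{equation}

\paragraph*{Step 3: Construction of an admissible control.}
We perform the displacement while the feedback is already acting. Set $\tau := 1/(20\Lambda')$ and $\lambda(t) := \min\{t/\tau,1\}$, and define
\begin{equation*}
X_t := (1-\lambda(t)) \Phi_t + \lambda(t) \Psi_t .
\end{equation*}
Then $X_0 = \Id$, and $X_t = \Psi_t$ for $t \geq \tau$. For $t \leq \tau$, we have
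\begin{equation*}
\Lip(\Phi_t - \Id) \leq e^{1/10} - 1 \leq \tfrac18, \qquad \Lip(\Psi_t - \Id) \leq \tfrac12, \qquad |\Psi_t - \Phi_t| \leq 2r .
\end{equation*}
For these times, $X_t$ is thus a bijection of $\R^d$ with a $2$-Lipschitz inverse. Its time derivative
\begin{equation*}
\partial_t X_t = (1-\lambda) F(t,\Phi_t) + \lambda F(t,\Psi_t) + \tau^{-1} (\Psi_t - \Phi_t)
\end{equation*}
is $16\Lambda'$-Lipschitz in $x$, and differs from $F(t,X_t)$ by at most $44\Lambda' r$.

Define $\tilde F(t,\cdot) := \partial_t X_t \circ X_t^{-1}$ for $t < \tau$, and $\tilde F(t,\cdot) := F(t,\cdot)$ for $t \geq \tau$. The flow of $\tilde F$ is $X_t$, and
\begin{equation*}
\Lip(\tilde F(t,\cdot)) \leq 32\Lambda', \qquad |\tilde F - F| \leq 2\Lambda r .
\end{equation*}
Finally, put
\begin{equation*}
\tilde\mu(t) := (X_t)_\# \mu^0, \qquad \tilde u(t,x) := \tilde F(t,x) - v(t,\tilde\mu(t),x).
\end{equation*}
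The pair $(\tilde\mu,\tilde u)$ solves \eqref{eq:CE}, and $\Lip(\tilde u(t,\cdot)) \leq 33\Lambda' \leq \Lambda$. Since $|X_t - \Psi_t| \leq 2r$, estimate \eqref{eq:Realisation} gives $W_1(\tilde\mu(t),m(t)) \leq C\delta$ for all $t$. Consequently $|\tilde u - u| \leq C_3 \delta$, with $C_3$ independent of $\eta$.

We now choose $\eta := C_3\delta/\rho_0$. If this number exceeds $1$, then \eqref{eq:Goal} holds because its left-hand side is bounded. Otherwise $\tilde u$ takes values in $U$ by \eqref{eq:Room}, so $(\tilde\mu,\tilde u)$ is admissible. Moreover,
\begin{equation*}
|\Ccal(\tilde\mu) - \Ccal(m)| \leq C\delta, \qquad \big| \psi(\tilde u(t,X_t)) - \psi(u(t,\Psi_t)) \big| \leq C(\delta + \Lambda r) \leq C\delta .
\end{equation*}
With \eqref{eq:Realisation}, these bounds give $J(\tilde\mu,\tilde u) \leq J(m,u) + C\delta$. Combining this with \eqref{eq:Averaged} proves \eqref{eq:Goal}, and hence Theorem \ref{thm:Main}. \qed

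\subsection{Consequences}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:Dim}]
Take $\varepsilon := k\log\Lambda/\Lambda$, where $k$ is a large constant. If $\varepsilon > 1$, the estimates hold because $\V_\Lambda - \V$ is bounded. Suppose then that $\varepsilon \leq 1$.

In case (a), we have
\begin{equation*}
\varepsilon S_{\mu^0}(\varepsilon) \leq \varepsilon \min\{1,\varepsilon^{1-d}\kappa_{\mu^0}(\varepsilon)\} \leq C\varepsilon^\gamma .
\end{equation*}
The second term in \eqref{eq:Main} is at most $C\Lambda^{-ks/(d+3)}$, which is $O(\Lambda^{-2})$ for large $k$. Since $\gamma \leq 2$, the result follows.

In case (b), H\"older's inequality gives $\mu^0(E) \leq C|E|^{1-1/p}$ for every Borel set $E$. In particular $S_{\mu^0}(\varepsilon) \leq C\varepsilon^{1-1/p}$. Proposition \ref{prop:AC} with $A=1$ then bounds the loss by $C\varepsilon^{2-1/p} + C\Lambda^{-k(1-1/p)}$, and we again take $k$ large.
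\end{proof}

\begin{proof}[Proof that \textnormal{(a)} implies \textnormal{(b)} in Theorem \ref{thm:Char}]
For large $\Lambda$, take $\varepsilon := \Lambda^{-1/2}$ in \eqref{eq:Main}. Since $S_{\mu^0} \leq 1$, the loss is at most $C\Lambda^{-1/2} + C\Lambda^{-a/(2d+6)}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:N}]
An $N$-agent control is a strategy on $\Omega = \{1,\dots,N\}$, and a Lipschitz feedback induces an $N$-agent control. Hence $\V(\mu^0_N) \leq V_N \leq \V_\Lambda(\mu^0_N)$. We now repeat the proof of Theorem \ref{thm:Dim}(a). The summand $D/N$ produces the additional terms
\begin{equation*}
C \min\{\varepsilon,\varepsilon^{2-d}/N\} + CN^{-1/(d+3)}.
\end{equation*}
The minimum is at most $1/N$ if $d=1$, and at most $N^{-1/(d-1)}$ if $d \geq 2$. This proves the result.
\end{proof}

\section{Sharpness of the estimates}
\label{sec:Sharp}

In this section, we give one example for each term in \eqref{eq:Main}. In both, $T=1$, $v=0$ and $L=0$.

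\subsection{Mass near a hypersurface}

Our first example is a variant of the variance maximisation problem of \cite[Section 6]{BR}. We take
\begin{equation*}
U = B(0,1), \qquad \psi(u) = \tfrac14 |u|^2, \qquad \varphi(\mu) = -\tfrac12 \int x_1^2 \dd\mu(x).
\end{equation*}
It satisfies (H) after the truncation described in Remark \ref{rmk:Local}.

\begin{prop}[Loss near a discontinuity]
\label{prop:Layer}
Let $\mu^0 \in \Pcal_c(\R^d)$ be invariant under the reflection $x \mapsto \bar x := (-x_1,x_2,\dots,x_d)$. Then for all $\Lambda \geq 1$, this problem satisfies
\begin{equation*}
\V_\Lambda(\mu^0) - \V(\mu^0) \geq \int_{\{0 < x_1 \leq 1/(6\Lambda)\}} x_1 \dd\mu^0(x).
\end{equation*}
\end{prop}

\begin{proof}
The agents do not interact. Consider an agent starting from $x$ with control $\alpha$, and put $a := \int_0^1 \alpha_1(t) \dd t \in [-1,1]$. By Jensen's inequality, its cost is at least $-\frac12 x_1^2 - x_1 a - \frac14 a^2$. The minimal cost is therefore $w(x) := -\frac12 x_1^2 - |x_1| - \frac14$, attained by one of the constant controls $(\pm1,0,\dots,0)$. Hence $\V(\mu^0) = \int w \dd\mu^0$, and the loss of the agent satisfies
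\begin{equation*}
e(x) \geq |x_1| - x_1 a + \tfrac14 (1-a^2) \geq 0 .
\end{equation*}

Let $u$ be a $\Lambda$-Lipschitz feedback and suppose that $0 < x_1 \leq 1/(6\Lambda)$. Denote by $a$ and $\bar a$ the values of this quantity for the agents starting from $x$ and $\bar x$. For $t \leq 1/\Lambda$, their controls differ by at most $2x_1 \Lambda \exp(\Lambda t) \leq 1$. At later times they differ by at most $2$. Thus $a - \bar a \leq 2 - 1/\Lambda$. On the other hand,
\begin{equation*}
e(x) + e(\bar x) \geq x_1 (2 - a + \bar a) + \tfrac14 (2 - a^2 - \bar a^2).
\end{equation*}
If $a - \bar a \leq 1$, the first term is at least $x_1$. Otherwise $\bar a < 0 < a$, and the second term is at least $\frac14 (2 - a + \bar a) \geq 1/(4\Lambda) \geq x_1$. We conclude by integrating and using the symmetry of $\mu^0$.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{thm:Dim}]
For $\sigma \in [0,1]$, let $\mu_\sigma$ be the probability measure on $[-\frac12,\frac12]^d$ with density proportional to $|x_1|^{-\sigma} (\log|x_1|)^{-2}$. It satisfies $\kappa_{\mu_\sigma}(r) \leq Cr^{d-\sigma}$, and its density belongs to $L^{1/\sigma}$. By Proposition \ref{prop:Layer},
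\begin{equation*}
\V_\Lambda(\mu_\sigma) - \V(\mu_\sigma) \geq c \, \Lambda^{\sigma-2} (\log\Lambda)^{-2} \qquad \text{for all } \Lambda \geq 2 .
\end{equation*}
We take $\sigma = \min\{1,d-s\}$ in case (a) and $\sigma = 1/p$ in case (b). In both cases $2 - \sigma = \gamma$.
\end{proof}

\subsection{Mass in exponentially small balls}

In the second example, the planner has to spread the population. Let $\mu^1$ be the uniform probability measure on $B(0,R)$, and take
\begin{equation*}
U = B(0,2R), \qquad \psi = 0, \qquad \varphi(\mu) = \|\mu - \mu^1\|^2_{H^{-(d+2)}(\R^d)} .
\end{equation*}
Here $\delta\varphi(\mu) = 2\,\Gamma * (\mu - \mu^1)$, where the Fourier transform of $\Gamma$ is a multiple of $(1+|\zeta|^2)^{-(d+2)}$. This kernel has bounded derivatives up to order two, so (H) holds.

\begin{prop}[Loss due to tight clusters]
\label{prop:Cluster}
For every $\mu^0 \in \Pcal(B(0,R))$ and $\Lambda \geq 1$, this problem satisfies
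\begin{equation*}
\kappa_{\mu^0}(e^{-2\Lambda}) \leq C \big( \V_\Lambda(\mu^0) - \V(\mu^0) \big)^{1/8} + C e^{-d\Lambda},
\end{equation*}
where $C$ depends only on $d$ and $R$.
\end{prop}

\begin{proof}
Take random points $X_0$ and $X_1$ with laws $\mu^0$ and $\mu^1$. The strategy $\alpha \equiv X_1 - X_0$ has zero cost, so $\V(\mu^0) = 0$.

Set $\kappa := \kappa_{\mu^0}(e^{-2\Lambda})$. The flow of a $\Lambda$-Lipschitz control is $e^\Lambda$-Lipschitz at time $1$. The final measure $\mu(1)$ therefore gives mass at least $\kappa$ to some ball $B(y,e^{-\Lambda})$. Let $h := c\,\kappa^{1/d} \leq 1$, with $c$ small enough that $\mu^1(B(y,2h)) \leq \kappa/2$.

If $h < e^{-\Lambda}$, then $\kappa \leq Ce^{-d\Lambda}$. Otherwise, choose a smooth function $0 \leq f \leq 1$, equal to $1$ on $B(y,h)$ and supported in $B(y,2h)$, with $\|f\|_{H^{d+2}} \leq Ch^{-d-2}$. Then
\begin{equation*}
\frac{\kappa}{2} \leq \int f \dd(\mu(1) - \mu^1) \leq C h^{-d-2} \varphi(\mu(1))^{1/2}.
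\end{equation*}
Hence $\varphi(\mu(1)) \geq c\,\kappa^{4+4/d} \geq c\,\kappa^8$. It remains to take the infimum over $\Lambda$-Lipschitz controls.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{thm:Char}]
Assume (b), and choose $R \geq 1$ such that $\mu^0 \in \Pcal(B(0,R))$. Proposition \ref{prop:Cluster} gives $\kappa_{\mu^0}(e^{-2\Lambda}) = O(\Lambda^{-\beta/8})$, which is (a) with $a = \beta/8$.
\end{proof}

\end{document}
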